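# Task Allocation with Uniform Transfer Weights: A √c Threshold under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream processing platform must place the $n$ tasks of a directed acyclic graph on $c$ resources, trading contention against communication. Eidenbenz and Locher formalized this problem and approximated it within a constant factor when the graph is series-parallel-decomposable, computation dominates communication, and $c\in\Omega(\log n)$. They asked what is achievable on arbitrary acyclic graphs.

We answer this question, up to a factor of $\sqrt2+o(1)$, for graphs in which all edges have the same transfer weight. Assuming the Small-Set Expansion Hypothesis, it is NP-hard to approximate the optimum within $\sqrt c-1$ for every fixed $c\ge5$, even if all tasks have the same weight as well. Under the same hypothesis, every constant factor is NP-hard when $c$ grows with $n$. Conversely, we give an unconditional polynomial-time algorithm with ratio $(1+o(1))\sqrt{2c}$ for uniform transfer weights and arbitrary task weights.

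## I. Introduction

Monitoring, trading and analytics applications often pass each data item through a network of continuously running tasks. The delay that an item experiences depends on where these tasks run. Tasks on the same machine slow each other down, while tasks on different machines must communicate over the network.

Eidenbenz and Locher [1] captured this trade-off in a task allocation problem and proved it NP-hard. Their algorithm has ratio $O(n^{O(1/c)})$ on series-parallel-decomposable (SPD) graphs that are *computationally constrained*, meaning that transfers increase the cost of any allocation by at most a constant factor. This guarantee improves as resources are added and is constant for $c\in\Omega(\log n)$. For general instances they obtain only the factor $n$.

In this paper, we show how much of their guarantee survives without these two restrictions when all edges have the same weight $\beta$. Under the Small-Set Expansion Hypothesis (SSEH), the dependence on $c$ is reversed: for fixed $c$, the best ratio achievable in polynomial time lies between $\sqrt c-1$ and $(1+o(1))\sqrt{2c}$, unless P = NP. Here $o(1)$ refers to $c\to\infty$. The lower bound needs only unit task weights, and it persists if the algorithm may use arbitrarily many additional resources. The hard graphs are layered and are not claimed to be SPD.

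In a finer measure, our bounds agree in the leading constant. If some allocation has cost $T$, and cost $P$ when transfers are ignored, our algorithm achieves cost
$$2\sqrt{c\beta P}+o(\sqrt c)\,T.$$
Under SSEH, replacing the 2 by any smaller constant is NP-hard.

Section II introduces the model and proves the lower bound, and Section III presents the algorithm. Section IV discusses related work and the origins of our techniques. Section V concludes.

## II. Model

We first recall the problem, then construct a family of hard layered graphs and derive the lower bound from it.

### A. Task Allocation

A *streaming graph* is a directed acyclic graph $G=(V,E)$ with $n$ tasks of weights $w(v)>0$. Throughout, every edge has the same transfer weight $\beta>0$. An *allocation* $r$ maps tasks to resources. The *load* $s_r(v)$ is the number of tasks on resource $r(v)$. An edge is *cut* if its endpoints are on different resources. The *streaming cost* is
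$$d(r):=\max_\pi\Big(\sum_{v\in\pi}w(v)s_r(v)+\beta\cdot|\{\text{cut edges of }\pi\}|\Big),$$
where $\pi$ ranges over all source-sink paths. The *processing cost* $\hat d(r)$ is the same maximum without the second term.

**Problem II.1** ([1], with uniform transfer weights)**.** Given $G$, $w$, $\beta$ and $c$, find an allocation to $c$ resources that minimizes $d(r)$.

### B. Layered Graphs

In a regular graph $H$ with vertex set $U$, let $\Phi(S)$ be the probability that a random edge at a random vertex of $S$ leaves $S$.

**Hypothesis II.2** (SSEH [2])**.** For every $\eta>0$ there is a $\delta\in(0,\eta]$ for which it is NP-hard to distinguish the following cases.

- *Yes:* some set $S$ of size $\delta|U|$ has $\Phi(S)\le\eta$.
- *No:* every set $S$ of size $\delta|U|$ has $\Phi(S)\ge1-\eta$.

Requiring $\delta\le\eta$ is harmless, since otherwise a random set shows that there are no large No instances. We also need a standard consequence of a theorem of Mossel [3].

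**Fact II.3.** Fix $\varepsilon\in(0,1)$ and a finite distribution on pairs whose support is a connected bipartite graph. There are $\gamma,\ell>0$ such that the following holds for every $k$. Let $(x_i,y_i)$, $i\le k$, be independent samples. Each $[0,1]$-valued function $f(x)$ or $g(y)$ can be assigned a set $I(f)$ or $I(g)$ of at most $\ell$ coordinates, in a way that commutes with permuting coordinates, such that
$$\mathbb Ef,\ \mathbb Eg\ge\varepsilon/2\ \text{ and }\ I(f)\cap I(g)=\emptyset\quad\Longrightarrow\quad\mathbb E[f(x)g(y)]\ge\gamma .$$

*Proof.* By connectivity, the maximal correlation $\rho$ of the pair is below 1. Let $\Gamma(a,b)$ be the probability that two $\rho$-correlated standard Gaussians fall into opposite tails of measures $a$ and $b$. Set $\gamma:=\Gamma(\varepsilon/2,\varepsilon/2)/3>0$. By [3, Theorem 1.14 and Proposition 1.15], there is a $\tau>0$, independent of $k$, such that $\mathbb E[fg]\ge\Gamma(\mathbb Ef,\mathbb Eg)-\gamma$ whenever no coordinate has influence above $\tau$ on both functions.

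We apply this result to smoothed functions. Write $f=\sum_Qf_Q$ for the Efron–Stein decomposition and let $\tilde f:=\sum_Q(1-\sigma)^{|Q|}f_Q$. This function is $[0,1]$-valued, has the same mean as $f$, and has total influence at most $1/\sigma$.

The term $\mathbb E[f_Qg_{Q'}]$ vanishes for $Q\ne Q'$ and has absolute value at most $\rho^{|Q|}\|f_Q\|_2\|g_Q\|_2$ for $Q=Q'$ [3, Section 2]. Smoothing both functions thus changes $\mathbb E[fg]$ by at most $\max_i\rho^i(1-(1-\sigma)^{2i})$, which is below $\gamma$ for small $\sigma$. Let $I(f)$ contain the coordinates of influence above $\tau$ on $\tilde f$, define $I(g)$ likewise, and set $\ell:=1/(\sigma\tau)$. ∎

A *layered graph* has layers $V_1,\dots,V_L$ of equal size $N$, and each edge leads from some $V_t$ to $V_{t+1}$.

**Lemma II.4.** Assume SSEH. For all fixed $c,L\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish the following cases for a layered graph.

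- *Yes:* there is a coloring $\chi:V\to\mathbb Z_c\cup\{*\}$ with $\chi(v)\in\{\chi(u),*\}$ for every edge $(u,v)$. In each layer, at most $\varepsilon N$ nodes have color $*$, and each other color occurs at most $(1/c+\varepsilon)N$ times.
- *No:* any two sets $X\subseteq V_t$ and $Y\subseteq V_{t+1}$ of size at least $\varepsilon N$ are joined by an edge.

*Proof.* It suffices to prove the statement with $3\varepsilon$ in place of $\varepsilon$, for small rational $\varepsilon$. Let $H$ be an instance of Hypothesis II.2 with $\delta|U|\ge2$.

*Parameters.* Set $\alpha:=\varepsilon^2/64$. Choose an integer $M$ with $e^{-M\alpha/2}\le\varepsilon$ and a rational $\theta>0$ with $(M+1)L\theta\le\alpha$.

A *tag* is initially $\bot$ with probability $1-\alpha$ and uniform in $\mathbb Z_c$ otherwise. In each time step, it is overwritten by $*$ with probability $\theta$. At any time $t\le L$, a tag differs from $\bot$ with probability at most $2\alpha$ and lies in $\mathbb Z_c$ with probability at least $\alpha/2$.

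Since every tag can become $*$, its values at times $t$ and $t+1$ have connected support. Take $\gamma$ and $\ell$ from Fact II.3, valid for all $1\le t<L$. Now choose, in this order, an integer $q\ge2$ and rationals $\zeta\ge\eta>0$ such that
$$(1-\gamma/2)^q\le\varepsilon,\qquad4q^L(M+1)\zeta\le\varepsilon,\qquad\eta\Big(M+1+\frac{20\ell^2}{\zeta^2M}\Big)\le\frac14 .$$
Let $\delta$ be given by SSEH and set $k:=\lceil M/\delta\rceil$, so that $M\le k\delta\le M+1$.

*Construction.* For $A\in U^k$ and a tag vector $x$, the *state* $\langle A,x\rangle$ is the multiset of pairs $(A_i,x_i)$ with $x_i\ne\bot$. A *$t$-step* is a random pair $(\omega,\omega')=(\langle A,x\rangle,\langle B,y\rangle)$ obtained by the following independent choices for each $i\le k$.

- With probability $\zeta$, coordinate $i$ is *resampled*, and $A_i,B_i$ are independent and uniform. Otherwise $(A_i,B_i)$ is a uniformly random oriented edge of $H$.
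- The pair $(x_i,y_i)$ consists of the values of a tag at times $t$ and $t+1$.

The second state of a $t$-step has the same distribution as the first state of a $(t+1)$-step.

A random *1-tree* is the first state of a 1-step. A random *$(t+1)$-tree* has as its root the second state $\omega'$ of a $t$-step. Given $\omega'$, it has $q$ independent subtrees. Each is obtained by drawing $\omega$ conditioned on $\omega'$ and then drawing a $t$-tree conditioned on having root $\omega$. Each subtree is thus distributed as a random $t$-tree.

Layer $t$ consists of all $t$-trees, and each tree receives an edge from each of its $q$ subtrees. There are polynomially many trees, and their probabilities can be computed in polynomial time.

Finally, we choose $N$ at least $1/\varepsilon$ times the number of trees. A tree of probability $p$ is replaced by $\lfloor pN\rfloor$ or $\lceil pN\rceil$ copies, so that each layer has $N$ nodes. Copies of adjacent trees are adjacent. This changes the measure of any set of trees by at most $\varepsilon$, so it remains to prove both cases for the probability measures, with $2\varepsilon$.

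*Yes case.* Color a state $*$ if it contains a pair $(a,*)$ with $a\in S$. Otherwise its color is the sum in $\mathbb Z_c$ of the tags paired with vertices of $S$. Color $*$ has probability at most $k\delta L\theta\le\varepsilon$. A nonempty sum of independent uniform tags is uniform, so each other color has probability at most $1/c+(1-\delta\alpha/2)^k\le1/c+\varepsilon$.

Call a pair $(\omega,\omega')$ *faulty* if $\omega'$ has neither the color of $\omega$ nor the color $*$. A step can be faulty only if exactly one of $A_i,B_i$ lies in $S$ for some $i$. This event has probability at most $2k\delta(\eta+\zeta)\le4(M+1)\zeta$.

Give a tree the color $*$ if it contains a faulty child-parent pair, and the color of its root otherwise. This coloring satisfies the edge condition. A tree has at most $q^L$ child-parent pairs, each distributed as a step. Hence it has color $*$ with probability at most $2\varepsilon$.

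*No case.* We claim that all $[0,1]$-valued functions $f,g$ on the two states of a $t$-step satisfy
$$\mathbb Ef,\ \mathbb Eg\ge\varepsilon\quad\Longrightarrow\quad\mathbb E[f(\omega)g(\omega')]\ge\gamma/2.\tag{1}$$
Let $f_A(x):=f(\langle A,x\rangle)$ and $g_B(y):=g(\langle B,y\rangle)$. We show that these functions satisfy the conditions of Fact II.3 with probability at least $1/2$ over $(A,B)$.

First consider the means. For fixed $x$, the function $F^x(A):=f(\langle A,x\rangle)$ depends only on coordinates with $x_i\ne\bot$. Its Efron–Stein component $F^x_Q$ is therefore nonzero with probability at most $(2\alpha)^{|Q|}$ over $x$. By Cauchy–Schwarz,
$$\operatorname{Var}_A(\mathbb Ef_A)=\sum_{Q\ne\emptyset}\|\mathbb E_xF^x_Q\|_2^2\le2\alpha\,\mathbb E_x\sum_{Q\neq\emptyset}\|F^x_Q\|_2^2\le2\alpha .$$
Chebyshev's inequality gives $\Pr[\mathbb Ef_A<\varepsilon/2]\le8\alpha/\varepsilon^2=1/8$. The same holds for $g_B$.

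Next, let $u,u':U\to[0,1]$ have means at most $m$. For a random edge $(a,b)$ of $H$,
$$\mathbb E[u(a)u'(b)]\le\eta\delta+9\eta m^2/\delta.\tag{2}$$
Indeed, if $m\le\delta/3$, both functions are convex combinations of indicators of sets of size at most $\lfloor\delta|U|/2\rfloor$. Any two such sets lie in a common set of size $\delta|U|$, which contains a random edge with probability at most $\eta\delta$. For larger $m$, scale both functions by $\delta/(3m)$.

We now bound the probability that $1\in I(f_A)\cap I(g_B)$. Condition on the set $D\subseteq\{2,\dots,k\}$ of resampled coordinates other than 1, and on all pairs $(A_i,B_i)$ with $i\notin D\cup\{1\}$. Under this conditioning, define
$$u(a):=\Pr[1\in I(f_A)\mid A_1=a],\qquad u'(b):=\Pr[1\in I(g_B)\mid B_1=b].$$
States are multisets, so permuting $A$ permutes $I(f_A)$ accordingly. As the coordinates in $D\cup\{1\}$ are exchangeable, $u$ and $u'$ have means at most $m:=\ell/(|D|+1)$.

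The vectors $A_D$ and $B_D$ are independent. By (2) and $\delta\le\eta$, the conditional probability in question is therefore
$$\mathbb E[u(A_1)u'(B_1)]\le\eta\delta+9\eta m^2/\delta+m^2\le\eta\delta+10\eta m^2/\delta .$$
Since $|D|$ is binomial with parameters $k-1$ and $\zeta$,
$$\mathbb E[m^2]\le\mathbb E\frac{2\ell^2}{(|D|+1)(|D|+2)}\le\frac{2\ell^2}{\zeta^2k^2}.$$
Summing over the $k$ symmetric coordinates yields
$$\Pr[I(f_A)\cap I(g_B)\ne\emptyset]\le\eta k\delta+\frac{20\eta\ell^2}{\zeta^2k\delta}\le\frac14,$$
which proves (1).

Let $X$ be a set of $t$-trees of measure at least $\varepsilon$, and let $f(\omega)$ be the probability that a $t$-tree with root $\omega$ belongs to $X$. Let $g$ indicate the states $\omega'$ with $\mathbb E[f(\omega)\mid\omega']<\gamma/2$. Then $\mathbb E[fg]<\gamma/2$, so $\mathbb Eg<\varepsilon$ by (1). The $(t+1)$-trees with no subtree in $X$ thus have measure less than $\varepsilon+(1-\gamma/2)^q\le2\varepsilon$. ∎

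### C. General Bounds

In the Yes case, a path changes color at most once. In the No case, an allocation must either cut some path many times or place many consecutive layers on one resource.

**Theorem II.5.** Assume SSEH, and fix $c\ge2$ and $\xi\in(0,1)$. For streaming graphs with unit task weights and $\beta=2n$, it is NP-hard to distinguish the following cases.

- *Yes:* some allocation to $c$ resources has $\hat d(r)\le(1+\xi)\beta$ and $d(r)\le(2+\xi)\beta$.
- *No:* every allocation, to any number of resources, has $d(r)\ge(2\sqrt c-\frac32-\xi)\beta$.

*Proof.* Set $\sigma:=\xi/(4c)$, and apply Lemma II.4 with $L:=2c$ and $\varepsilon:=\xi\sigma/(48c^2)$. Note that $NL=n=\beta/2$ and $NL^2=c\beta$.

In the Yes case, use one resource for each color in $\mathbb Z_c$, and add the tasks of color $*$ to the first resource. Each path has at most one cut edge, and $\hat d(r)\le L(1/c+2\varepsilon)n\le(1+\xi)\beta$.

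In the No case, take any allocation. As long as two nonempty resources each hold fewer than $\sigma n$ tasks, merge them. The resulting allocation $r$ uses at most $2/\sigma$ resources. Its cost has increased by at most $2\sigma nL=\xi\beta/2$.

Choose $v_t\in V_t$ independently and uniformly, and let $g$ be the number of maximal constant runs in the sequence $r(v_1),\dots,r(v_L)$. Define
$$Z:=\sum_ts_r(v_t)+\beta(g-1)\le3Ln .$$
By independence, $\mathbb E[s_r(v_t)]\ge N\sum_{t'\ne t}\Pr[r(v_{t'})=r(v_t)]$. A sequence with $g$ runs has at least $L^2/g-L$ ordered pairs of distinct positions with equal entries. Hence
$$\mathbb EZ\ge\beta\,\mathbb E\Big[\frac cg+g-\frac32\Big]\ge\Big(2\sqrt c-\frac32\Big)\beta .$$

Let $X_t$ be the set of tasks of $V_t$ on resource $r(v_t)$. Except with probability $4\varepsilon L/\sigma$, all these sets have size at least $2\varepsilon N$. In that event, induction on $t$ shows that at least $\varepsilon N$ tasks of $X_t$ are reached by paths through $X_1,\dots,X_t$. Some source-sink path therefore has cost exactly $Z$. It follows that
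$$d(r)\ge\mathbb EZ-\frac{4\varepsilon L}{\sigma}\cdot3Ln=\mathbb EZ-\xi\beta/2.\qquad∎$$

The gap tends to $\sqrt c-3/4$ as $\xi\to0$. Moreover, both cases remain valid when more than $c$ resources are available, which gives the second part of the following corollary.

**Corollary II.6.** Assume SSEH. Even with unit task weights, Problem II.1 is NP-hard to approximate within $\sqrt c-1$ for every fixed $c\ge5$. If $c$ is any efficiently computable function of $n$ that tends to infinity, it is NP-hard to approximate within every constant.

## III. Algorithm

A simple strategy suggests why this bound has the right order. Suppose that an allocation with equal loads has processing cost $P$. Splitting a topological order into $g$ equal pieces multiplies the loads by $c/g$ and cuts each path at most $g-1$ times. The expression $cP/g+\beta g$ has minimum $2\sqrt{c\beta P}$.

In general, however, good loads may differ by large factors and are unknown. We must estimate them, and the estimates must rarely change along a path, because every change may cause a transfer. We obtain them from a continuous relaxation.

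Assume without loss of generality that $2\le c\le n$, and set $\varepsilon:=1/(200\lceil c^{1/8}\rceil)$. The *class* of a load $s$ is $\lceil\log_2s\rceil$. Fix any allocation $r^*$ to $c$ resources, and let $W$ be the maximum weight of a path. Then $d(r^*)\ge W$. We may also assume $d(r^*)\le nW$, since the algorithm considers the single-resource allocation of cost $nW$.

The algorithm guesses a value $T$ with $d(r^*)\le T\le(1+\varepsilon)d(r^*)$ and the set $J$ of classes occurring in $r^*$. There are at most $4n$ candidates for $J$, so it can try all guesses and return the best result.

### A. Continuous Algorithm

When $\beta>T/2$, some edges cannot be cut at all, and the relaxation exploits this. Let $W^-(v)$ and $W^+(v)$ be the maximum weights of paths ending and starting at $v$, respectively. For a load $s$, set $C_s:=\emptyset$ if $\beta\le T/2$, and otherwise
$$C_s:=\{v: s\cdot\min(W^-(v),W^+(v))>T-\beta\}.$$
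A task $v$ with load $s$ is *rigid* if $v\in C_s$ and *loose* otherwise. Its *type* is the pair consisting of $s$ and this attribute. Components are always understood without edge directions.

**Lemma III.1.** The allocation $r^*$ has the following properties.

1. If $v$ is rigid with load $s$, its component in $G[C_s]$ has at most $s$ tasks.
2. On each path, the loose tasks contribute at most $T^2/(2\beta)$ to the cost.
3. Along each path, the type changes at most $K:=2\lfloor T/\beta\rfloor$ times.

*Proof.* If $\beta\le T/2$, all tasks are loose, $T\le T^2/(2\beta)$, and types change only at cut edges. If $\beta>T$, all tasks are rigid and no edge is cut. The claims follow in both cases.

Otherwise each path has at most one cut edge. If $(u,v)$ is cut, all ancestors of $u$ share its resource, and all descendants of $v$ share that of $v$. Hence
$$s_{r^*}(u)W^-(u)+s_{r^*}(v)W^+(v)\le T-\beta,$$
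so $u$, $v$, and all these ancestors and descendants are loose. A rigid task therefore shares its resource with all its neighbors, and those in $C_s$ are again rigid. This proves the first claim.

A path with a cut edge is entirely loose, changes type at most once, and has processing cost at most $T-\beta$. On an uncut path the load is constant, $W^-$ increases and $W^+$ decreases. Its loose tasks thus form a prefix and a suffix, each of cost at most $T-\beta$. The remaining claims follow from $2(T-\beta)\le T^2/(2\beta)$. ∎

The relaxation assigns to each task $v$ a distribution $\mu_v$ on its types. Only loads $s\le n$ with class in $J$ are allowed, and rigid types that violate the first property are excluded. There are also real variables $c_j\ge1$ for $j\in J$, with $\sum_jc_j\le c$. Writing $\mathbb E_v$ for expectation under $\mu_v$, we minimize $P$ subject to
$$\sum_v\mu_v(\text{class }j)\le2^jc_j\quad(j\in J),\qquad\sum_v\mathbb E_v[1/s]\le c,\tag{3}$$
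and, for every path $\pi$,
$$\sum_{v\in\pi}w(v)\mathbb E_v[s]\le T,\qquad\sum_{v\in\pi}w(v)\mathbb E_v[s\mathbf 1_{\rm loose}]\le P,\qquad\sum_{(u,v)\in\pi}\|\mu_u-\mu_v\|\le K.\tag{4}$$
Here $\|\cdot\|$ denotes total variation distance. With node potentials for the three longest-path constraints, this is a linear program of polynomial size.

By Lemma III.1, the point masses given by $r^*$ are feasible, with $c_j$ the number of resources of class $j$. The optimum therefore satisfies
$$P\le\hat d(r^*)\le T\qquad\text{and}\qquad\beta P\le T^2/2.\tag{5}$$

### B. Discrete Algorithm

We round an optimal solution in four steps. From now on, every task counts as its own ancestor.

*Step 1: Blocks.* Give each edge $(u,v)$ the length $\|\mu_u-\mu_v\|$, and let $p(v)\le K$ be the length of a longest path ending at $v$. Tasks with equal $\lfloor4p(v)/\varepsilon^2\rfloor$ form a *slab*. If $u$ is an ancestor of $v$ in the same slab, then $\|\mu_u-\mu_v\|\le\varepsilon^2/4$.

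*Mark* $v$ if some ancestor $u$ in its slab has $\mu_u(\text{rigid})\ge\varepsilon$. The marked and the unmarked tasks of a slab form two *blocks*. A path visits at most $2(4K/\varepsilon^2+1)$ blocks, each in one contiguous segment.

Let $\nu_v$ be the distribution of the load under $\mu_v$, conditioned on "rigid" if $v$ is marked and on "loose" otherwise. These events have probability at least $\varepsilon/2$ and $1-\varepsilon$, respectively. Let $A(v)$ be the set of ancestors of $v$ in its block. Then
$$\|\nu_u-\nu_v\|\le\frac{2\cdot\varepsilon^2/4}{\varepsilon/2}=\varepsilon\qquad\text{for all }u\in A(v).\tag{6}$$

*Step 2: Classes.* Number the elements of $J$ as $1,\dots,|J|$ in increasing order. For each $u\in A(v)$, take the smallest median class of $\nu_u$, and form the shortest interval of $J$ containing all these medians. Let $j(v)$ be the unique class in this interval whose number is divisible by the highest power of two.

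Along a path within a block the interval grows, so $j(v)$ changes only when that power increases. This happens at most $\log_2c$ times. By (6), with $j=j(v)$,
$$\nu_v(s\le2^j)\ge\tfrac13\qquad\text{and}\qquad\nu_v(s>2^{j-1})\ge\tfrac13 .\tag{7}$$
Both events have probability at least $\varepsilon/6$ under $\mu_v$. If $n_j$ is the number of tasks with $j(v)=j$, then (3) and (7) give
$$n_j\le\frac6\varepsilon\sum_{i\in J,\,i\le j}2^ic_i,\qquad2^{j(v)}\le\frac{12}\varepsilon\,\mathbb E_v[s].\tag{8}$$

*Step 3: Targets.* For an unmarked task $v$ with $j=j(v)$, set $\bar m(v):=\mathbb E_{\nu_v}[\min(s,8\cdot2^j)]$. Its *target* $m(v)$ is the minimum of $\bar m(u)$ over all $u\in A(v)$ with $j(u)=j$, rounded down to a multiple of $\varepsilon2^j$. Targets do not increase along a path as long as block and class stay the same.

**Lemma III.2.** Every unmarked task satisfies
$$\frac{2^{j(v)}}9\le m(v)\le\frac{\mathbb E_v[s\mathbf 1_{\rm loose}]}{1-\varepsilon}\qquad\text{and}\qquad\frac1{m(v)}\le(1+O(\varepsilon))\,\mathbb E_v[1/s].$$
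Each class has at most $8/\varepsilon$ distinct targets.

*Proof.* Write $j=j(v)$ and $\bar m=\bar m(v)$. By (7), $2^j/6\le\bar m\le8\cdot2^j$. By (6), taking the minimum and rounding lose at most $9\varepsilon2^j$, so $(1-54\varepsilon)\bar m\le m(v)\le\bar m$. All claims follow once we show $1/\bar m\le\mathbb E_{\nu_v}[1/s]$.

If $\bar m\ge3\cdot2^j$, this inequality follows from (7). Otherwise $8\cdot2^j\ge2\bar m$, and every $s>0$ satisfies
$$\frac1s\ge\frac2{\bar m}-\frac{\min(s,8\cdot2^j)}{\bar m^2}.$$
For $s\le8\cdot2^j$, the right side is the tangent of $1/s$ at $\bar m$, and for larger $s$ it is nonpositive. Taking expectations completes the proof. ∎

Marked tasks will be allocated in whole components, which the next lemma shows to be small.

**Lemma III.3.** In the subgraph induced by the tasks of class $j$ in one marked block, every component has at most $2^j$ tasks.

*Proof.* Let $(u,v)$ be an edge of this subgraph. By (6) and (7), some load $s\le2^j$ lies in the supports of both $\nu_u$ and $\nu_v$. Both tasks are rigid at this load, so they lie in one component of $G[C_s]$. This component has at most $s$ tasks because the type was not excluded.

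The sets $C_s$ grow with $s$, so the components of all graphs $G[C_s]$ form a laminar family. The maximal members of this family of size at most $2^j$ are disjoint. Every edge of the subgraph lies within one of them, and hence so does every nontrivial component. ∎

*Step 4: Allocation.* Set $\Lambda:=216/\varepsilon^2$ and $\lambda:=\Lambda+\lceil\sqrt{c\beta/P}\rceil$. If $P=0$, all tasks are marked and $\lambda$ is not needed. A class with $n_j\le\Lambda2^j$ is *small* and is placed on a single resource. Every other class is *large* and is handled as follows.

- For each target $m$, list the unmarked tasks of the class with this target in topological order. Split the list into consecutive pieces of $\lceil\lambda m\rceil$ tasks, the last possibly shorter. Each piece gets its own resource.
- Pack the components from Lemma III.3 onto further resources, closing a resource once it holds at least $\Lambda2^j$ tasks.

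**Theorem III.4.** For uniform transfer weight $\beta$, arbitrary task weights and any $c\ge2$, the algorithm computes in polynomial time an allocation $r$ to $c$ resources such that, for every allocation $r^*$ to $c$ resources,
$$d(r)\le\min\Big\{2\sqrt{c\beta\,\hat d(r^*)},\ \sqrt{2c}\;d(r^*)\Big\}+O(c^{3/8}\log c)\,d(r^*).$$

*Proof.* We first count resources. Let $x_j:=n_j/2^j$ and $y_j:=\sum_{i\in J,\,i\le j}2^{i-j}(c_i-1)$. By Lemma III.2, a large class uses at most
$$\Big(\frac{9x_j}\Lambda+\frac8\varepsilon\Big)+\Big(\frac{x_j}\Lambda+1\Big)\le\frac{9x_j}{\varepsilon\Lambda}$$
resources. By (8), $x_j\le(6/\varepsilon)(2+y_j)$. A large class has $x_j>24/\varepsilon$, hence $y_j>2$ and $x_j\le12y_j/\varepsilon$. It thus uses at most $y_j/2$ resources. Since $\sum_jy_j\le2(c-|J|)$, the large classes use at most $c-|J|$ resources in total. The small classes use at most $|J|$.

Now fix a path. A task that is marked or belongs to a small class has load at most $(\Lambda+1)2^{j(v)}$. By (4) and (8), these tasks contribute $O(T/\varepsilon^3)$. Every other task has load at most $\lambda m(v)+1$. By Lemma III.2 and (4), these tasks contribute at most
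$$\frac{\lambda P}{1-\varepsilon}+T\le(1+O(\varepsilon))\sqrt{c\beta P}+O(T/\varepsilon^2).$$

There are two kinds of cut edges. At an edge of the first kind, the block, class or target changes. By Steps 1–3, the path has $O((K+1)\varepsilon^{-3}\log c)$ such edges. If $\beta\le T$, they cost $O(T\varepsilon^{-3}\log c)$. If $\beta>T$, there are none: all tasks are marked, and $K=0$ forces $\mu_v$ to be constant on each component of $G$.

An edge of the second kind joins two pieces of the same list. The path visits the pieces of each list in order, so the number of such edges is at most
$$\sum_{v\text{ unmarked}}\frac1{\lambda m(v)}\le(1+O(\varepsilon))\frac c\lambda,$$
by Lemma III.2 and (3). They cost at most $(1+O(\varepsilon))\sqrt{c\beta P}$.

Altogether,
$$d(r)\le(2+O(\varepsilon))\sqrt{c\beta P}+O(T\varepsilon^{-3}\log c).$$
The claim follows from (5), $T\le(1+\varepsilon)d(r^*)$ and $\varepsilon\in\Theta(c^{-1/8})$. ∎

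**Corollary III.5.** Assume SSEH and P ≠ NP. For no constant $a<2$ does a polynomial-time algorithm for Problem II.1 guarantee $d(r)\le a\sqrt{c\beta\,\hat d(r^*)}+o(\sqrt c)\,d(r^*)$ for all $r^*$.

*Proof.* On the Yes instances of Theorem II.5, it would achieve cost at most $(a\sqrt{1+\xi}+o(1))\sqrt c\,\beta$. For small $\xi$ and large fixed $c$, this is below the bound for No instances. ∎

## IV. Related Work

The model and the idea of rounding continuous resource shares are due to Eidenbenz and Locher [1]. The second constraint in (3) is their capacity constraint. For uniform task and transfer weights, they prove NP-hardness of exact optimization on concisely represented SPD graphs. Our instances are represented explicitly. We are not aware of a published super-constant lower bound for their model.

Lemma II.4 builds on several known ideas. The exchangeability argument for resampled coordinates comes from Raghavendra and Steurer [2]. Discarding coordinates tagged $\bot$, and the resulting variance bound, are due to Raghavendra, Steurer and Tulsiani [4]. Starred coordinates correspond to the subcube test of Bansal and Khot [5].

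The closest hardness result is that of Manurangsi [6], who combined these techniques for hypergraph bisection. It can be viewed as a version of our lemma with two layers and two colors. Bazzi and Norouzi-Fard [7] proposed a multi-layer hypothesis with the same kind of No case, in which the Yes case lets a path pass through many ordered parts. Our bound relies on each path changing color only once, which the trees guarantee.

Scheduling with communication delays poses a similar trade-off, but there a job releases its machine upon completion. Davies et al. [8] and Maiti et al. [9] give polylogarithmic approximations for uniform delays, and our slabs follow the way such algorithms slice a linear programming solution. Guruswami, Ren and Tang [10] rule out constant factors for non-uniform delays unless P = NP. Donovan, Mkrtchyan and Subramani [11] study the complexity of minimizing path delay under hard cluster capacities. The power-of-two rule in Step 2 is a standard device, familiar from conflict-free coloring of intervals.

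## V. Conclusion

Under SSEH, task allocation on arbitrary acyclic graphs with uniform transfer weights has approximation threshold $\Theta(\sqrt c)$ for fixed $c$. The constant in the guarantee $2\sqrt{c\beta P}$ is optimal, and the constant factor of [1] for $c\in\Omega(\log n)$ does not extend to this class.

For the approximation ratio itself, a gap of $\sqrt2$ remains. It can only arise from instances in which uncut paths of an optimal allocation have a larger processing cost than cut ones. It also remains open whether the lower bound follows from P ≠ NP alone.

## References

[1] R. Eidenbenz and T. Locher, "Task Allocation for Distributed Stream Processing," arXiv:1601.06060, 2016.

[2] P. Raghavendra and D. Steurer, "Graph Expansion and the Unique Games Conjecture," in *Proc. STOC*, 2010.

[3] E. Mossel, "Gaussian Bounds for Noise Correlation of Functions," *Geometric and Functional Analysis*, vol. 19, 2010. arXiv:math/0703683.

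[4] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions Between Expansion Problems," in *Proc. CCC*, 2012. arXiv:1011.2586.

[5] N. Bansal and S. Khot, "Optimal Long Code Test with One Free Bit," in *Proc. FOCS*, 2009.

[6] P. Manurangsi, "Inapproximability of Maximum Biclique Problems, Minimum k-Cut and Densest At-Least-k-Subgraph from the Small Set Expansion Hypothesis," arXiv:1705.03581, 2017.

[7] A. Bazzi and A. Norouzi-Fard, "Towards Tight Lower Bounds for Scheduling Problems," arXiv:1507.01906, 2015.

[8] S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, and Y. Zhang, "Scheduling with Communication Delays via LP Hierarchies and Clustering," arXiv:2004.09682, 2020.

[9] B. Maiti, R. Rajaraman, D. Stalfa, Z. Svitkina, and A. Vijayaraghavan, "Scheduling Precedence-Constrained Jobs on Related Machines with Communication Delay," arXiv:2004.10776, 2020.

[10] V. Guruswami, X. Ren, and S. Tang, "Inapproximability of Unique-Machine Precedence Scheduling for Unit-Length Jobs," arXiv:2607.26590, 2026.

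[11] Z. Donovan, V. Mkrtchyan, and K. Subramani, "Complexity Issues in Some Clustering Problems in Combinatorial Circuits," arXiv:1412.4051, 2014.
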